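\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Conditions for the Consistency of Weighted CART under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The domain adaptive CART (DA-CART) of Cai, Klausch and van de Wiel fits a regression tree to importance-weighted source data in order to predict in a target population. We determine how large a covariate shift this method tolerates in bounded additive models. With Gaussian noise, it is consistent on the target domain whenever the Kullback--Leibler divergence of the target from the source is finite. With noise that has $r>2$ moments, it is enough that the density ratio has $r/(r-2)$ moments. The covariates may have any distribution, the exact weights may have infinite variance, and clipped estimates of the weights need not be accurate. Both conditions are sharp: under any weaker moment condition on the ratio, the target risk can be unbounded. This happens with exact weights, with clipped weights and without weights. We also give a finite-sample bound on the target risk, and show that clipping the predictions removes the need for either condition.
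\end{abstract}

\section{Introduction}\label{sec1}
Regression trees \citep{breiman} are often fitted in one population and applied in another. Under covariate shift, the two populations share the conditional distribution of the outcome, but the source covariates follow a distribution $P$ and the target covariates a distribution $Q$. The usual correction weights each source observation by the density ratio $w=dQ/dP$ \citep{shimodaira}.

\citet{cai} built this correction into the CART split criterion and called the result DA-CART. Their Theorem 1 states that DA-CART is $L^2$ consistent on the target domain if the tree size $t_n$ satisfies $t_n\to\infty$ and $t_n(\log n)^9/n\to0$. The argument follows \citet{scornet}, who treat continuous additive functions of uniform covariates with Gaussian noise. It uses the exact weights, and passes through an effective sample size defined by the variance of the weighted loss. It therefore leaves open what happens when the weights are estimated or heavy-tailed, and whether the shift has to be restricted at all.

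Without shift, \citet{kt} proved an oracle inequality for CART in additive models with arbitrary covariate distributions. Their consistency result carries over directly to the target, for the unweighted tree, if the ratio or the outcome is bounded. Bounds for importance weighting in other models commonly assume a second moment of the ratio \citep{cortes,ma}. Further results for unbounded ratios are given by \citet{gogolashvili}, \citet{xu} and \citet{liu}. For trees under covariate shift, \citet{galbraith} study pruned dyadic partitions, and \citet{clemens} study partitions drawn independently of the data. These two papers use geometric conditions that also allow singular targets, and they do not cover greedy splits. We know of no earlier work that identifies the amount of shift a greedy tree tolerates.

In this paper we identify it, on the scale of all moment conditions on $w$. The answer depends on the tail of the noise:
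\begin{center}
\begin{tabular}{ll}
\hline
Noise & Sharp condition on the shift\\
\hline
bounded & none beyond the existence of $w$\\
Gaussian or sub-Gaussian & $\E_Q\log w<\infty$\\
$r>2$ moments & $\E_Q\,w^{2/(r-2)}<\infty$\\
\hline
\end{tabular}
\end{center}
The second condition is mild. If $P$ is standard normal and $Q$ is Student's distribution with three degrees of freedom, it holds although $\E_Pw^q=\infty$ for every $q>1$. Some condition is nevertheless needed, because a greedy tree can search through many observations and attach an extreme one to a point that is rare in the source and important in the target. We show that CART does this even when the noise is standard normal and independent of the covariates.

Section \ref{sec2} describes the tree and the model. Section \ref{sec3} gives the consistency theorem and a finite-sample bound, and section \ref{sec4} shows that the conditions cannot be weakened. Section \ref{sec5} is a discussion. The proofs are in the appendices.

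\section{Classification and regression trees}\label{sec2}
\subsection{Weighted CART}
Let $(X_1,Y_1),\dots,(X_n,Y_n)\in\R^p\times\R$ have weights $\omega_1,\dots,\omega_n\ge0$. Observations of weight zero are set aside. A split of a cell is a pair $(j,s)$, where $s$ lies midway between two consecutive distinct values of the $j$th covariate in the cell. If the two children have total weights $W_l,W_r$ and weighted mean outcomes $\bar Y_l,\bar Y_r$, the split reduces the weighted sum of squares by the \emph{gain}
\begin{equation}\label{gain}
\frac{W_lW_r}{W_l+W_r}(\bar Y_l-\bar Y_r)^2 .
\end{equation}
Cells are split level by level, each by a split of maximal gain, until the tree has $t=t_n$ leaves or no cell can be split. Thus $t_n$ counts leaves, as in \citet{scornet}. Ties are broken by any measurable rule. The estimate $m_n(x)$ is the weighted mean outcome in the leaf that contains $x$, and $m_n=0$ if all weights vanish. Multiplying all weights by the same positive number does not change $m_n$, so we do not normalize them.

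\subsection{CART model under covariate shift}
The source observations are independent copies of $(X,Y)$, where
\[
X\sim P,\qquad Y=m(X)+\epsilon,\qquad \E[\epsilon\mid X]=0,\qquad |m|\le B
\]
for some $B>0$. The target distribution $Q$ is absolutely continuous with respect to $P$, and $w=dQ/dP$. Otherwise $P$ and $Q$ are arbitrary. The noise may depend on $X$, but it has an \emph{envelope}: a random variable $\xi\ge0$ with $\E\xi^2<\infty$ such that, almost surely,
\[
\Pr(|\epsilon|>s\mid X)\le\Pr(\xi>s)\qquad\text{for all }s\ge0 .
\]
If $\epsilon$ is independent of $X$, we can take $\xi=|\epsilon|$. These assumptions hold throughout.

We call $m$ additive if $m(x)=\sum_jm_j(x^{(j)})$ with bounded Borel components. The target risk is
\[
R_n=\E\int(m_n-m)^2\,dQ ,
\]
and $m_n$ is consistent on the target domain if $R_n\to0$.

\section{Domain adaptive CART (DA-CART)}\label{sec3}
\subsection{Importance weights}
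The weights may be any functions of $X_1,\dots,X_n$ and of data independent of the source sample, such as the unlabeled target sample. No sample splitting is required. We call them \emph{admissible} if, for some constant $a>0$,
\begin{equation}\label{adm}
\omega_i\ge a\min\{w(X_i),1\}\ \text{ for all } i,
\qquad
\lim_{b\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E(\omega_i-b)_+=0 .
\end{equation}
The exact weights $w(X_i)$ are admissible, and so are constant weights. \citet{cai} clip an estimated probability of target membership to $[0.05,0.95]$ and use its odds. These weights lie in $[1/19,19]$, so they are admissible however poor the estimate is.

\subsection{Consistency on the target domain}
\noindent\textbf{Theorem 1}: \emph{Suppose that $m$ is additive, the weights are admissible, $t_n\to\infty$ and $t_n/n\to0$. Then
\begin{equation}\label{measure}
\E\,Q(|m_n-m|>s)\to0\qquad\text{for every }s>0 .
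\end{equation}
Moreover, $R_n\to0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\xi$ is bounded;
\item[(b)] $\E\exp(c\xi^2)<\infty$ for some $c>0$, and $\E_Q\log w<\infty$;
\item[(c)] $\E\xi^r<\infty$ and $\E_Q\,w^{2/(r-2)}<\infty$ for some $r>2$.
\end{enumerate}}

The quantity in (b) is the Kullback--Leibler divergence of $Q$ from $P$, and the quantity in (c) equals $\E_Pw^{r/(r-2)}$. If the predictions are clipped to $[-B,B]$, their error is at most $\min\{2B,|m_n-m|\}$. By (\ref{measure}), the clipped estimate is therefore consistent without any of (a)--(c).

\subsection{A finite-sample bound}
We measure the shift and the noise by the functions
\[
\Psi(u)=\int_0^\infty u\log\Big(1+\frac{P(w>v)}{u}\Big)dv,
\qquad
\tau(s)=s^{-2}\,\E[\xi^2\ind_{\xi>s}],
\]
with $\Psi(0)=0$. The integrand is at most $P(w>v)$, so $\Psi\le1$ and $\Psi(u)\to0$ as $u\to0$. Define $\Psi_\omega$ in the same way, with $n^{-1}\sum_i\Pr(\omega_i>v)$ in place of $P(w>v)$. Write $\bar\omega=n^{-1}\sum_i\E\omega_i$ and $\|f\|_\omega^2=n^{-1}\sum_i\omega_if(X_i)^2$. For an additive function $g$, let $\|g\|_\TV$ be the sum of the total variations of its components.

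\medskip
\noindent\textbf{Theorem 2}: \emph{Suppose that $t\ge2$, $\bar\omega<\infty$, and $\omega_i\ge\min\{w(X_i),M\}$ for all $i$ and some $M\in[1,\infty]$. Put $\rho=t\log(2p)/n$ and $\kappa=\min(p,t)\log(2p)+\bar\omega$. For every additive $g$ and every $L\ge B$,
\begin{align*}
R_n\le{}&8\,\E\|g-m\|_\omega^2+\frac{8\bar\omega\|g\|_\TV^2}{\lfloor\log_2t\rfloor}
+C\int_L^\infty s\,\Psi(\kappa\tau(s))\,ds\\
&+CL^2\big\{\Psi(\rho)+\Psi_\omega(\rho)+\E_P(w-M)_++\bar\omega\tau(L)\big\},
\end{align*}
where $C$ is a universal constant. Here $m$ need not be additive.}
\medskip

For example, with exact weights and $|Y|\le B$, the choice $M=\infty$, $L=2B$ gives
\[
R_n\le8\inf_g\Big\{\int(g-m)^2dQ+\frac{\|g\|_\TV^2}{\lfloor\log_2t\rfloor}\Big\}+CB^2\,\Psi\Big(\frac{t\log(2p)}n\Big).
\]
The approximation terms have the form found by \citet{kt} for a tree trained on the target itself. The cost of the shift is confined to the last term. If $\E_Pw^q<\infty$ for some $q>1$, Markov's inequality gives $\Psi(\rho)=O(\rho^{1-1/q})$.

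Theorems 1 and 2 are proved in appendix \ref{app1}. The main step concerns the leaves with an error above a large level $s$. Each contains an extreme observation, so there are few of them. We bound their mass separately on each set $\{w>v\}$, at a price that depends on the mass of that set. This localization is what reaches the critical exponent in (c).

\subsection{Extensions}\label{ext}
The algorithm of \citet{cai} first selects a set $\hat J$ of variables using the outcomes. Suppose that each fixed set of variables leads to admissible weights. If the final tree may split on all variables, Theorem 1 holds for any selection rule. If it may split only on $\hat J$, Theorem 1 holds provided that $\hat J$ contains the variables on which $m$ depends with probability tending to one.

Additivity and the greedy rule are used only to bound the training error. Theorem 1 holds for any bounded $m$ and any way of growing or pruning a tree with $o(n)$ leaves, as long as the excess training error
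\begin{equation}\label{excess}
\mathcal E_n=\E\big[\|Y-m_n\|_\omega^2-\|Y-m\|_\omega^2\big]
\end{equation}
satisfies $\limsup\mathcal E_n\le0$. Both extensions are proved at the end of appendix \ref{app1}.

\section{Necessity of the conditions}\label{sec4}
Each case of Theorem 1 has a converse. In the following, $\phi:(0,\infty)\to[0,\infty)$ is any nondecreasing function.

\medskip
\noindent\textbf{Theorem 3}: \emph{In each of the cases below there are mutually absolutely continuous distributions $P,Q$ on $[0,1]^2$, a continuous additive $m$, a noise distribution, and sizes $t_n\to\infty$ with $t_n/n\to0$, such that
\[
\limsup_{n\to\infty}R_n=\infty .
\]
This holds for the weights $\omega_i=F(w(X_i))$, for every nondecreasing $F:(0,\infty)\to(0,\infty)$, and for every tie-breaking rule.
\begin{enumerate}
\item[(a)] If $\xi$ is unbounded, the noise can be chosen to have envelope $\xi$.
\item[(b)] If $\liminf_{u\to\infty}\phi(u)/\log u=0$, we can have $\E_Q\phi(w)<\infty$, standard normal noise independent of $X$, and $t_n=\lceil\sqrt n\rceil$.
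\item[(c)] If $r>2$ and $\liminf_{u\to\infty}\phi(u)/u^{2/(r-2)}=0$, we can have $\E_Q\phi(w)<\infty$ and an envelope with $\E\xi^r<\infty$.
\end{enumerate}}

The weights covered include the exact weights, their clipped version and constant weights. For each of these, Theorems 1 and 3 give a characterization. With Gaussian noise, the condition $\E_Q\phi(w)<\infty$ guarantees consistency if and only if $\liminf\phi(u)/\log u>0$. With $r$ moments, it does so if and only if $\liminf\phi(u)/u^{2/(r-2)}>0$.

The example in (b) satisfies the positivity assumption and the growth condition of \citet{cai}. Those two conditions alone therefore do not imply consistency for general source distributions. The failure is caused by the shift: by Theorem 1 with $Q=P$, the unweighted tree in the same example is consistent on the source domain.

The proof is in appendix \ref{app2}. In case (b), an oscillating signal makes the tree remove columns of data in succession, and each removal may expose a single new observation. The process stops when an exposed observation has an error of order $\sqrt{\log n}$. That observation then supplies the prediction at a point which the source sample has missed.

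\section{Discussion}\label{sec5}
For consistency of DA-CART in an additive model, the accuracy of clipped weights is immaterial. What matters is the balance between the tail of the density ratio and the tail of the noise. Clipping the weights does not change this balance. Clipping the predictions to a known range of the regression function removes the problem. For a binary outcome, case (a) of Theorem 1 applies without any clipping.

Our conditions are sharp in the worst case over source and target distributions. They are not claimed to be necessary for each particular pair. The examples use discrete covariates, the risk diverges along a subsequence, and in cases (a) and (c) the noise depends on the covariates. We have not determined the sharp condition when $P$ is required to be uniform, or when heavy-tailed noise is required to be independent of $X$.

\appendix
\section{Proof of Theorems 1 and 2}\label{app1}
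\textbf{Notations}: Let $\mathcal G$ be the $\sigma$-field generated by $X_1,\dots,X_n$ and the external data used for the weights. Given $\mathcal G$, the errors $\epsilon_i$ are independent and centered, and
\begin{equation}\label{env}
\E[|\epsilon_i|^j\ind_{|\epsilon_i|>s}\mid\mathcal G]\le s^j\tau(s),\qquad j=0,1,2 .
\end{equation}
The measures $P_n$, $Q_n$ and $P_n^\omega$ put the masses $1/n$, $w(X_i)/n$ and $\omega_i/n$ at $X_i$. Put $S_v=\{w>v\}$, $\pi(v)=P(S_v)$ and $\lambda=\log(2p)$. Up to the end of the proof of Theorem 2, $C$ denotes universal constants.

The function $\psi(u,y)=u\log(1+y/u)$, with $\psi(0,y)=0$, is concave and nondecreasing in each argument. It satisfies
\begin{equation}\label{psi1}
(\log2)\min(u,y)\le\psi(u,y)\le y,\qquad \psi(cu,y)\le\max(c,1)\psi(u,y).
\end{equation}
Since $\Psi(u)=\int\psi(u,\pi(v))dv$ and $\int\pi(v)dv=1$, it follows that
\begin{equation}\label{psi2}
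\min\{y,\;u\lambda+\psi(u,y)\}\le C\psi(u\lambda,y),\qquad \Psi(u)\ge(\log2)\min(u,1).
\end{equation}

In Statements 1 and 2, a tree may use any splits $x^{(j)}\le s$ or $x^{(j)}<s$ and may have empty leaves. Let $\mathcal U_k$ be the class of sets $\{x:(x,m(x))\in U\}$, where $U$ is a union of leaves of a tree in $\R^{p+1}$ with at most $k$ leaves. Put $\mathcal U_0=\{\emptyset\}$. We start with an elementary count; see \citet{leboeuf} for a related recursion.

\medskip
\noindent\textbf{Statement 1}: \emph{(i) Trees in $\R^d$ with at most $k$ leaves induce at most $\{4ed(1+N/k)\}^k$ partitions of $N$ given points. (ii) A union of $k$ leaves of any tree in $\R^p$ belongs to $\mathcal U_{3pk}$.}

\begin{proof}
(i) By adding empty leaves we may assume that there are exactly $k$. Record the shape of the tree, the splitting variables and the number of points in each leaf. The record gives the number of points sent left at each node. The possible left sets along one variable are nested, so the record determines the partition, by induction from the root. There are at most $(4d)^{k-1}\binom{N+k-1}{k-1}\le\{4ed(1+N/k)\}^k$ records.

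(ii) Let $k\ge1$, and delete every split that does not have chosen leaves on both sides. This leaves a tree with $k$ cells, each containing one chosen leaf. That leaf is a box and can be cut out of its cell by at most $2p$ splits. The result has at most $(2p+1)k$ leaves.
\end{proof}

\noindent\textbf{Statement 2}: \emph{For each Borel set $S$ there is a function $\Lambda\ge0$ of $X_1,\dots,X_n$, with $\E\Lambda\le C$, such that for all $k\ge0$ and $U\in\mathcal U_k$,}
\[
P(U\cap S)\le4P_n(U\cap S)+\Lambda\,\psi(k\lambda/n,P(S)).
\]

\begin{proof}
We use the relative deviation inequality of Vapnik and Chervonenkis \citep[see][]{anthony}. For $N$ independent points with law $\nu$ and empirical law $\nu_N$, and a class of sets with shatter coefficient $\mathbb S$,
\[
\Pr\big\{\nu(U)-\nu_N(U)>\eta\sqrt{\nu(U)}\text{ for some }U\big\}\le4\,\mathbb S(2N)e^{-N\eta^2/4}.
\]
Outside this event, $\nu(U)\le2\nu_N(U)+\eta^2$ for all $U$. The suprema below are measurable because rational thresholds suffice.

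We may assume $y=P(S)>0$ and $k\ge1$. Condition on $N=nP_n(S)$, and suppose first that $N\ge ny/2$. Put $D_k=k\log\{2p(1+N/k)\}\ge k\log2$. By Statement 1, the class $\mathcal U_k$ has
\[
\mathbb S(2N)\le2^k\{4e(p+1)(1+2N/k)\}^k\le e^{7D_k}.
\]
Let $\Lambda'\ge0$ be the least number such that, for all $k\ge1$ and $U\in\mathcal U_k$,
\[
P(U\mid S)\le\frac{2n}NP_n(U\cap S)+\Lambda'\frac{D_k}N .
\]
The deviation inequality for $\nu=P(\cdot\mid S)$ gives $\Pr(\Lambda'>x\mid N)\le4\sum_{k\ge1}2^{-k(x/4-7)}$ for $x\ge32$. Hence $\E[\Lambda'\mid N]\le C$. Multiply the last display by $y$. As $D_k/N$ decreases in $N$,
\[
P(U\cap S)-4P_n(U\cap S)\le2\Lambda'\{k\lambda/n+\psi(k/n,y)\}.
\]
The left side is also at most $y$, so by (\ref{psi2}) we can take $\Lambda=C(1+\Lambda')$.

If $N<ny/2$, take $\Lambda=C(1+ny)$, so that $\Lambda\psi(k\lambda/n,y)\ge y$ by (\ref{psi1}). This case has probability at most $e^{-ny/8}$, so its contribution to $\E\Lambda$ is bounded.
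\end{proof}

Statements 3 and 4 hold for any tree with at most $t$ leaves that predicts weighted leaf means, however it is grown. Put $U_s=\{|m_n-m|>s\}$.

\medskip
\noindent\textbf{Statement 3}: \emph{Under the assumptions on the weights in Theorem 2,}
\begin{align}
\E Q(U_s)&\le4\,\E P_n^\omega(U_s)+4\,\E_P(w-M)_++C\Psi(\rho),&&s>0,\label{bulk}\\
\E Q(U_s)&\le C\,\Psi(\kappa\tau(s/4)),&&s\ge4B.\label{tail}
\end{align}

\begin{proof}
Let $U\in\mathcal U_k$, where $U$ and $k$ are random and $\E[k\mid\mathcal G]\le\bar k$ for a constant $\bar k$. Statement 2 and Jensen's inequality given $\mathcal G$ yield
\[
\E P(U\cap S_v)\le4\,\E P_n(U\cap S_v)+C\psi(\bar k\lambda/n,\pi(v)).
\]
Integrating over $v>0$, we obtain
\begin{equation}\label{transfer}
\E Q(U)\le4\,\E Q_n(U)+C\Psi(\bar k\lambda/n).
\end{equation}
Cutting each leaf twice along the coordinate $m(x)$ shows that $U_s\in\mathcal U_{3t}$. Since $w(X_i)\le\omega_i+(w(X_i)-M)_+$, this proves (\ref{bulk}).

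Now let $s\ge4B$ and write $\tau=\tau(s/4)$. Let $U'$ be the union of the leaves on which the weighted mean of the errors exceeds $s/2$ in absolute value. Since $|m|\le B$, we have $U_s\subseteq U'$. Each such leaf $A$ satisfies
\[
\frac s4\sum_{X_i\in A}\omega_i<\sum_{X_i\in A}\omega_i|\epsilon_i|\ind_{|\epsilon_i|>s/4}.
\]
By (\ref{env}), it follows that $\E P_n^\omega(U')\le\bar\omega\tau$, and that the number $k'$ of these leaves has $\E[k'\mid\mathcal G]\le n\tau$. Statement 1(ii) and $U'\in\mathcal U_t$ give $U'\in\mathcal U_{3\min(p,t)k'}$.

For $v\ge M$, the observations in $S_v$ have weight at least one, so $\E P_n(U'\cap S_v)\le\min\{\bar\omega\tau,\pi(v)\}$. Therefore
\[
\E Q_n(U')\le\E P_n^\omega(U')+\int_M^\infty\E P_n(U'\cap S_v)\,dv\le\bar\omega\tau+C\Psi(\bar\omega\tau).
\]
If $\kappa\tau\le1$, then (\ref{tail}) follows from (\ref{transfer}) and (\ref{psi2}). If $\kappa\tau>1$, it holds because $\Psi(\kappa\tau)\ge\log2$.
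\end{proof}

\noindent\textbf{Statement 4}: \emph{If $\bar\omega<\infty$, then for every $L>0$, with $\mathcal E_n$ as in (\ref{excess}),}
\[
\E\|m_n-m\|_\omega^2\le2\mathcal E_n+CL^2\{\Psi_\omega(\rho)+\bar\omega\tau(L)\}.
\]

\begin{proof}
Put $d_i=m_n(X_i)-m(X_i)$. Let $\epsilon_i'$ be $\epsilon_i\ind_{|\epsilon_i|\le L}$ minus its conditional mean given $\mathcal G$, and let $\epsilon_i''=\epsilon_i-\epsilon_i'$. Expanding the squares in (\ref{excess}) gives
\[
\tfrac12\E\|m_n-m\|_\omega^2=\mathcal E_n+\E\frac1n\sum_i\omega_i\big(2\epsilon_i'd_i-\tfrac14d_i^2\big)+\E\frac1n\sum_i\omega_i\big(2\epsilon_i''d_i-\tfrac14d_i^2\big).
\]
Since $2xd-d^2/4\le4x^2$, the last term is at most $4\bar\omega L^2\tau(L)$.

In the middle term write $\omega_i=\int_0^\infty\ind_{\omega_i>v}\,dv$. Fix $v$, condition on $\mathcal G$, and restrict all vectors to the $N$ indices with $\omega_i>v$. By Statement 1, the vector $d$ lies in one of at most $\{4ep(1+N/t)\}^t$ fixed subspaces. Each is spanned by leaf indicators and the vector of values of $m$, so it has dimension at most $t+1$. If $\Pi$ ranges over the projections on these subspaces, then
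\[
\sum_{i:\,\omega_i>v}\big(2\epsilon_i'd_i-\tfrac14d_i^2\big)\le4\max_\Pi|\Pi\epsilon'|^2 .
\]
We bound the maximum by Gaussian integration, as in \citet{hsu}. With $G$ an independent standard normal vector, Hoeffding's lemma gives, conditionally on $\mathcal G$,
\[
\E e^{|\Pi\epsilon'|^2/(4L^2)}=\E e^{\langle\Pi G,\epsilon'\rangle/(\sqrt2L)}\le\E e^{|\Pi G|^2/4}\le2^t .
\]
Thus the conditional mean of the maximum is at most $4L^2t\log\{8ep(1+N/t)\}$. It is also at most $\E[|\epsilon'|^2\mid\mathcal G]\le NL^2$. By (\ref{psi2}) it is at most $CL^2n\,\psi(\rho,N/n)$. Jensen's inequality in $N$ and integration over $v$ bound the middle term by $CL^2\Psi_\omega(\rho)$.
\end{proof}

The next statement is the training error bound of \citet{kt}. We repeat their argument with weights.

\medskip
\noindent\textbf{Statement 5}: \emph{For the greedy tree, $K=\lfloor\log_2t\rfloor\ge1$ and every additive $g$,}
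\[
\mathcal E_n\le\E\|g-m\|_\omega^2+\bar\omega\|g\|_\TV^2/K .
\]

\begin{proof}
Take any finite $V>\|g\|_\TV$. In a cell $A$, compute moments with respect to the normalized weights. Let $\Delta_A$ be the maximal gain divided by the weight of $A$, or zero if $A$ cannot be split. A split with left indicator $I$ has normalized gain $\Cov_A(Y,I)^2/\Var_A(I)$, so $|\Cov_A(Y,I)|\le\sqrt{\Delta_A}/2$. On the observations in $A$, the function $g$ is a constant plus a combination of such indicators, with coefficients of total absolute value at most $V$. Hence
\[
e_A:=\Var_A(Y)-\E_A(Y-g)^2\le2\Cov_A(Y,g)\le V\sqrt{\Delta_A}.
\]
Let $e_k$ be the weighted average of $e_A$ over the leaves after $k$ levels. Jensen's inequality gives $e_{k+1}\le e_k-(e_k)_+^2/V^2$. As long as $e_{k+1}>0$, this implies $1/e_{k+1}\ge1/e_k+1/V^2$. Thus $e_K\le V^2/K$.

The first $K$ levels are completed, and further splits do not increase the training error. Therefore
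\[
\|Y-m_n\|_\omega^2\le\|Y-g\|_\omega^2+\frac{V^2}{Kn}\sum_i\omega_i .
\]
Take expectations, use $\E[\epsilon_i\mid\mathcal G]=0$, and let $V\downarrow\|g\|_\TV$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Write $R_n=\int_0^\infty2s\,\E Q(U_s)\,ds$. Use (\ref{bulk}) for $s<4L$ and (\ref{tail}) for $s\ge4L$. Since $\int_0^\infty2sP_n^\omega(U_s)\,ds=\|m_n-m\|_\omega^2$, Statements 4 and 5 complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Constants may now depend on the model. Put $r_n(b)=n^{-1}\sum_i\E(\omega_i-b)_+$. For every $b>0$ and every bounded $g$,
\begin{gather*}
\bar\omega\le b+r_n(b),\qquad \Psi_\omega(\rho)\le b\,\psi(\rho,1)+r_n(b),\\
\E\|g-m\|_\omega^2\le b\int(g-m)^2dP+r_n(b)\sup|g-m|^2 .
\end{gather*}
By (\ref{adm}) and $\rho\to0$, the sequence $\bar\omega$ is eventually bounded and $\Psi_\omega(\rho)\to0$. Each $m_j$ can be approximated in $L^2(P)$ by step functions with the same bound. Statement 5 therefore gives $\limsup\mathcal E_n\le0$. Since $L^2\tau(L)\to0$ as $L\to\infty$, Statement 4 gives $\E\|m_n-m\|_\omega^2\to0$.

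For finite $M\ge1$, the weights $(M/a)\omega_i$ give the same estimate and satisfy the assumption of Statement 3. By (\ref{bulk}) and Markov's inequality, $\limsup\E Q(U_s)\le4\,\E_P(w-M)_+$. Letting $M\to\infty$ proves (\ref{measure}).

With $M=1$, inequalities (\ref{tail}) and (\ref{psi1}) give $\E Q(U_s)\le C\Psi(\tau(s/4))$ for $s\ge4B$ and all large $n$. By dominated convergence, $R_n\to0$ whenever
\begin{equation}\label{test}
\int_1^\infty s\,\Psi(\tau(s))\,ds=\int_1^\infty\!\!\int_0^\infty s\,\psi(\tau(s),\pi(v))\,dv\,ds<\infty .
\end{equation}
In case (a), $\tau(s)=0$ for large $s$, so (\ref{test}) holds.

In case (b), $\tau(s)\le Ce^{-cs^2/2}$ for $s\ge1$. The substitution $u=e^{-cs^2/2}$ bounds the integral by a multiple of
\[
\int_0^\infty\!\!\int_0^1\log\Big(1+\frac{\pi(v)}u\Big)du\,dv\le\int_0^\infty\pi(v)\Big\{2+\log\frac1{\pi(v)}\Big\}dv .
\]
For $v\ge1$, comparing $\pi(v)$ with $v^{-4}$ shows that $\pi(v)\log(1/\pi(v))\le4\pi(v)\log v+v^{-2}$. Also $\int_1^\infty\pi(v)\log v\,dv\le\E_Q(\log w)_+<\infty$. Thus (\ref{test}) holds.

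In case (c), put $s_v=v^{1/(r-2)}$. The assumptions give $\int_0^\infty s^{r-1}\tau(s)\,ds<\infty$ and $\int_0^\infty s_v^2\pi(v)\,dv<\infty$. The region $s\le s_v$ contributes at most $\int s_v^2\pi(v)\,dv$ to (\ref{test}), by (\ref{psi1}). On the region $s>s_v$ we use
\[
\psi(u,y)\le u\log(1+\theta)+y/\theta,\qquad\theta=(s/s_v)^3,
\]
which follows from $1+x\le(1+\theta)(1+x/\theta)$. Since $\int_0^{s^{r-2}}\log(1+\theta)\,dv=Cs^{r-2}$, the first term contributes at most $C\int s^{r-1}\tau(s)\,ds$. Since $\int_{s_v}^\infty(s/\theta)\,ds=s_v^2$, the second contributes at most $\int s_v^2\pi(v)\,dv$. Again (\ref{test}) holds.
\end{proof}

\begin{proof}[Proof of the extensions in section \ref{ext}]
The proof above used additivity and the greedy rule only to obtain $\limsup\mathcal E_n\le0$. This gives the second extension.

For the first, let $U_s^J$ be the set $U_s$ when the selected set is fixed at $J$. Call $J$ good if the resulting tree may split on every variable on which $m$ depends. For good $J$, Statement 5 applies to functions $g$ of those variables, so (\ref{measure}) holds. Hence
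\[
\E Q(U_s^{\hat J})\le\Pr(\hat J\text{ is not good})+\sum_{J\text{ good}}\E Q(U_s^J)\to0 .
\]
Summing (\ref{tail}) over all $2^p$ sets $J$ gives the same domination as before.
\end{proof}

\section{Proof of Theorem 3}\label{app2}
\textbf{Notations}: A \emph{trap} of size $\ell$ and height $H$ consists of:
\begin{enumerate}
\item at most $\ell$ points of a square, called atoms, including its lower left corner $o$ and another point $z$;
\item intensities $\nu(x)>0$ for the atoms $x\ne o$, with $\nu(z)=1$ and total at most $\ell$;
\item an additive function $g$, and at each atom a centered noise distribution of variance at most one.
\end{enumerate}
It must have the following property for every choice of $\nu(o)\ge\ell$. Give the atoms independent Poisson numbers of observations with means $\nu(x)$, and outcomes $g(x)+\epsilon$. Then, with probability at least $1/40$, the atom $z$ is unobserved and the fully grown unweighted CART has absolute error at least $H$ at $z$, however ties are broken.

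We construct two traps on integer grids and then combine rescaled copies. A split on the first covariate is called vertical, and a split on the second horizontal.

\medskip
\noindent\textbf{Statement 6}: \emph{For large $N$ and $0<H\le\sqrt N$ there is a trap of size $7N$ and height $H$ with $g=0$. At each atom its noise takes values in $\{0,\pm H\}$ and is nonzero with probability at most $1/N$.}

\begin{proof}
Take $o=(0,0)$, $o'=(2N+1,0)$, $z=(2N+1,N+1)$, and
\[
b_i=(2i-1,N+1-i),\qquad c_i=(2i,N+1-i),\qquad1\le i\le N .
\]
Let $\nu(o')=4N$ and $\nu(b_i)=\nu(c_i)=1$. The noise at $c_i$ equals $H$ or $-H$ with probability $1/(2N)$ each, and is zero otherwise. There is no noise at the other atoms.

Consider the event that $z$ is unobserved, exactly one outcome is nonzero, this outcome is the only observation at its atom $c_i$, and $b_i$ is observed. By Poisson thinning, its probability tends to $e^{-3}(1-e^{-1})>1/40$. With probability tending to one, $o$ and $o'$ each have more than $3N$ observations, and the other atoms together have fewer than $3N$. Suppose that all of this holds.

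In a cell with $T$ observations, a split that leaves the nonzero outcome in a child with $k$ observations has gain $H^2(1/k-1/T)$. CART therefore minimizes $k$. At the root, a child avoids both $o$ and $o'$ only if it is the upper child of a horizontal split. So the first split is horizontal and lies just below $c_i$. In the upper child, $c_i$ is the rightmost observed atom and shares its row with $b_i$. The only split with $k=1$ is the vertical one between $b_i$ and $c_i$. Both splits keep $z$ with $c_i$, so the prediction at $z$ is $\pm H$.
\end{proof}

\noindent\textbf{Statement 7}: \emph{For large $N$ there is a trap of size $\ell=N^6$ and height $\sqrt{(\log\ell)/40}$, with $3N+2$ atoms and standard normal noise at every atom. The components of $g$ tend to zero uniformly as $N\to\infty$.}

\begin{proof}
Define $\mu>1$, $\delta$ and $\gamma$ by
\[
\log N=\mu^2/4-\sqrt\mu/10,\qquad\delta=\mu^{-1/2},\qquad\gamma=e^{-\sqrt\mu/3}.
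\]
Take $o=(0,0)$ and $z=(0,2N+1)$. For $1\le i\le N$, column $i$ consists of
\[
a_i=(i,0),\qquad b_i=(i,2i-1),\qquad c_i=(i,2i),
\]
with intensities $N^4$, $N^2$ and $\gamma$. The first component of $g$ equals $(-1)^i\mu/N^2$ on column $i\ge1$ and zero on column $0$. The second equals $\delta$ on the rows of the $c_i$ and zero on the other rows. In particular $g(o)=g(z)=0$.

We condition on $z$ being unobserved, which has probability $e^{-1}$. It suffices to show that the prediction at $z$ is at least $\mu/5$ in absolute value with probability tending to one, because $\log\ell\le3\mu^2/2$. All estimates below are uniform in $\nu(o)\ge N^6$.

\emph{Step 1: the available splits.} Let $K_i$ be the number of observations at $c_i$. At each atom, divide the sum of the errors by the square root of their number. Denote the results at $a_i,b_i,c_i$ by $(-1)^iZ_i$, $Z_i'$, $Z_i''$, using an auxiliary standard normal variable at an empty atom. These variables are independent, standard normal and independent of the counts. Put $V_i=(-1)^i(\mu+Z_i)$.

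We say that the cell of $z$ is in state $i$ if its observations are those at $o$ and in columns $1,\dots,i$. The root is in state $N$. Call the square root of a gain a score. In state $i$ there are three kinds of split, where $1\le j\le i$ and $k=i-j+1$:
\begin{center}
\begin{tabular}{lll}
\hline
Direction & Part separated from $o$ & Approximate score\\
\hline
vertical & columns $j,\dots,i$ & $|V_j+\dots+V_i|/\sqrt k$\\
horizontal & $b_j,c_j,\dots,b_i,c_i$, possibly with $c_{j-1}$ & $|Z_j'+\dots+Z_i'|/\sqrt k$\\
horizontal & $c_i$ alone, if $K_i\ge1$ & $|\sqrt{K_i}\,\delta+Z_i''|$\\
\hline
\end{tabular}
\end{center}
A vertical split leads to state $j-1$. A horizontal split puts $z$ with the part separated from $o$.

We check that, with probability tending to one, all approximate scores are within $1/(3\mu)$ of the true ones. With that probability, all standardized error sums, including the one at $o$, are at most $\log N$ in absolute value, all $K_i\le\log N$, and the counts at $o$, $a_i$ and $b_i$ are within $\sqrt\nu\log N$ of their means $\nu$. The sums of the outcomes at $a_i,b_i,c_i$ are then $N^2V_i$, $NZ_i'$ and $0$, each up to $O(\log^2N)$.

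The separated part $A$ has $|A|=O(N^5)$ observations, which is a fraction $O(1/N)$ of the cell. The rest of the cell has mean outcome $O(N^{-3}\log N)$. For the first kind of split, $|A|=kN^4\{1+O(N^{-2}\log N)\}$, and for the second, $|A|=kN^2\{1+O(N^{-1}\log N)\}$. All approximate scores are $O(\sqrt N\log N)$. Substitution in (\ref{gain}) bounds the error of each score by $O(N^{-1/2}\log^2N)=o(1/\mu)$.

It follows that a horizontal split chosen in state $i$ has approximate score at least
\begin{equation}\label{beat}
|V_i|-1/\mu\ge\mu+Z_i-1/\mu .
\end{equation}
Moreover $2Ne^{-9\mu^2/32}\to0$, so with probability tending to one all $|Z_i|\le3\mu/4$, and then
\begin{equation}\label{floor}
|V_i|\ge\mu/4\qquad\text{for all }i .
\end{equation}

\emph{Step 2: a chosen horizontal split isolates one observation.} Fix $i$, and cover the lengths $k\in[1,N]$ by $O(\mu^4)$ intervals $[x,(1+\mu^{-2})x]$. Let $G$ be an independent standard normal variable. By the reflection principle, the approximate scores of the second kind with $k$ in one such interval reach a level $y\in\R$ with probability at most $4\Pr(\sqrt{1+\mu^{-2}}\,G\ge y)$. Conditioning on $Z_i$, the probability that some score of the second kind reaches the right side of (\ref{beat}) is at most
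\[
C\mu^4\exp\Big\{-\frac{(\mu-1/\mu)^2}{4+2\mu^{-2}}\Big\}\le C\mu^4e^{-\mu^2/4}.
\]
The sum over $i$ is $O(\mu^4e^{-\sqrt\mu/10})$, which tends to zero.

For the third kind, the bound $\Pr(\sqrt2G\ge y)\le e^{\mu^2/4-\mu y/2}$ gives
\begin{multline}\label{mult}
\Pr\big(K_i=K,\ |\sqrt K\delta+Z_i''|\ge\mu+Z_i-1/\mu\big)\\
\le\frac C{K!}\exp\Big\{-\frac{\mu^2}4+\sqrt\mu\Big(\frac{\sqrt K}2-\frac K3\Big)\Big\}.
\end{multline}
For $K\ge2$ we have $\sqrt K/2-K/3\le1/20$. The sum over $i$ and $K\ge2$ is therefore $O(e^{-\sqrt\mu/20})$.

Thus, with probability tending to one, a horizontal split chosen in any state puts $z$ in a leaf with a single observation. By (\ref{beat}) and (\ref{floor}), its outcome is at least $\mu/5$ in absolute value. It remains to show that a horizontal split occurs.

\emph{Step 3: a favorable column exists.} Let
\[
E_i=\big\{K_i=1,\ \ -\mu/2-1\le Z_i\le-\mu/2,\ \ \delta+Z_i''\ge\mu/2+1/\mu\big\}.
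\]
These events are independent. The lower bound for normal tails, and (\ref{mult}) with $K=1$, give
\[
c\mu^{-2}e^{\sqrt\mu/15}\le N\Pr(E_i)\le Ce^{\sqrt\mu/15}
\]
for some $c>0$. So some $E_i$ occurs with probability tending to one.

Call $i$ calm if every interval of indices $I$ that contains $i$ satisfies
\[
\Big|\sum_{j\in I\setminus\{i\}}(-1)^jZ_j\Big|\le\sqrt{\mu|I|}.
\]
If $i$ is not calm, then for some $k$ the sum of the first $k$ terms on one side of $i$ exceeds $\sqrt{\mu k}/2$ in absolute value. The reflection principle on dyadic ranges of $k$ bounds this probability by $C\mu^2e^{-\mu/16}$. Calmness of $i$ is independent of $E_i$. The probability that $E_i$ occurs for some $i$ that is not calm is therefore at most $C\mu^2e^{\sqrt\mu/15-\mu/16}$, which tends to zero. Fix a calm $i$ for which $E_i$ occurs.

\emph{Step 4: no vertical split removes this column.} For an interval $I$ of length $k$ that contains $i$,
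\begin{equation}\label{sum}
\Big|\sum_{j\in I}V_j-\mu\Big\{\sum_{j\in I}(-1)^j-\frac{(-1)^i}2\Big\}\Big|\le1+\sqrt{\mu k}.
\end{equation}
The expression in braces has absolute value $1/2$ if $k$ is even or $i$ is an endpoint of $I$, and at most $3/2$ otherwise.

Consider a state $h>i$ and a vertical split that removes $k\ge2$ columns including column $i$. If $k\ge100$, its approximate score is at most $0.15\mu+2\sqrt\mu$, whereas $|V_h|\ge\mu/4$. If $k<100$, its approximate score is at most $(\sqrt3/2)\mu+2\sqrt\mu$. In that case, calmness for the intervals $[i,h]$ and $[i,h-1]$ gives $|V_h|\ge\mu-20\sqrt\mu$. For large $N$, the split loses in both cases to the one that removes only column $h$. Hence state $i$ is reached, unless a horizontal split occurs earlier.

In state $i$, all vertical splits have approximate score at most $\mu/2$. This follows from $E_i$ for $k=1$, and from (\ref{sum}) for $k\ge2$. The split that isolates $c_i$ has approximate score at least $\mu/2+1/\mu$. So a horizontal split is chosen.
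\end{proof}

\begin{proof}[Proof of Theorem 3]
We use Statement 7 in case (b), and Statement 6 in cases (a) and (c).

\emph{Step 1: the distributions.} Block $1$ is the single atom $(0,0)$, with $m=0$. Its noise is standard normal in case (b) and zero otherwise. For $k\ge2$, block $k$ is a trap of size $\ell_k$ and height $H_k$, rescaled to the square
\[
\mathcal S_k=[u_k,u_k+2^{-k-1}]^2,\qquad u_k=1-2^{1-k}.
\]
Write $o_k,z_k,g_k$ for its ingredients.

We choose the blocks recursively, starting from $n_1=1$. First choose $\alpha_k\in(0,2^{-k}/n_{k-1}]$, no larger than the mass of any atom in blocks $2,\dots,k-1$. Then choose the trap, with $\ell_k$ and $H_k$ large in terms of the previous choices, and put $n_k=\lceil8^k\ell_k/\alpha_k\rceil$. Give each atom $x\ne o_k$ of the block the $P$-mass $\nu(x)/n_k$, and give $o_k$ the rest of the mass $\alpha_k$. Then $n_kP(o_k)\ge(8^k-1)\ell_k$. Block $1$ receives the mass left at the end, which is at least $1/2$.

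On block $k$ put $m=u_k+g_k$, adding $u_k$ to the first component. We require both components of $g_k$ to be bounded by $2^{-k-4}$. Linear interpolation of the components then gives a continuous additive function on $[0,1]^2$. Its values on block $k$ exceed those on the earlier blocks by more than $\frac32\,2^{-k}$.

We also require $q_k:=k/H_k^2\le2^{-k}$, and define $Q$ by adding point masses:
\[
Q=q_0P+\sum_{k\ge2}q_k\delta_{z_k},\qquad q_0=1-\sum_{k\ge2}q_k\ge\tfrac12 .
\]
Thus $w(z_k)=q_0+q_kn_k$, and $w=q_0$ at all other atoms. Both traps have $H_k^2\le\ell_k\le n_k$, so $q_kn_k\ge1$ and
\begin{equation}\label{phi}
\E_Q\phi(w)\le\phi(1)+\sum_{k\ge2}2q_k\,\phi(2q_kn_k).
\end{equation}

Let $T_k$ be the number of atoms in the first $k$ blocks. Put $t_{n_k}=\max\{\lceil\sqrt{n_k}\rceil,T_k\}$, and $t_n=\lceil\sqrt n\rceil$ for all other $n$. For large $\ell_k$ we have $T_k\le2\ell_k\le2\cdot8^{-k}n_k$, so $t_n/n\to0$. In case (b) we can also ensure $T_k\le\sqrt{n_k}$, because the new block has $3N+2$ atoms and $n_k\ge N^6$.

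\emph{Step 2: the tree isolates block $k$.} Take $n=n_k$. The later blocks are unobserved with probability at least $1-2^{-k}$, and then the tree is fully grown. If $\ell_k$ is large enough, Chebyshev's and Markov's inequalities show that the following also hold with probability $1-O(1/k)$:
\begin{enumerate}
\item The atom $o_k$ and each atom of the earlier blocks have at least $8^k\ell_k/2$ observations, with mean outcome in $[-2,2]$.
\item The mean outcome in block $k$ exceeds that of each earlier atom by at least $2^{-k}$.
\item Block $k$ has at most $2\ell_k$ observations outside $o_k$, and their squared outcomes sum to at most $k\ell_k$.
\end{enumerate}
Suppose also that $z_k$ is unobserved. Divide the weights by $F(q_0)$. They are then equal to one in block $k$ and at least one elsewhere.

Consider a cell that contains $\mathcal S_k$ and some earlier atoms. By (\ref{gain}), separating those atoms from $\mathcal S_k$ has gain at least $\frac14\,8^k\ell_k4^{-k}=2^{k-2}\ell_k$. A split with threshold at least $u_k$ has in its right child only observations of block $k$ outside $o_k$. Its left child has weighted mean in $[-3,3]$. Its gain is therefore at most
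\[
2W_r\bar Y_r^2+2W_r\bar Y_l^2\le(2k+36)\ell_k .
\]
For large $k$, the chosen threshold is thus below $u_k$, and $\mathcal S_k$ stays in one cell. After finitely many splits, that cell contains exactly the observations of block $k$. From there on, the tree is the unweighted CART of the trap, with the outcomes translated by $u_k$.

The number of observations in block $k$ is binomial with success probability $\alpha_k$. Its total variation distance from the Poisson law with the same mean is at most $\alpha_k$ \citep{barbour}. Given this number, the observations have the same law in both models. Hence, for large $k$, with probability at least $1/50$, the event in the definition of a trap occurs together with all the events above. It follows that
\[
R_{n_k}\ge q_kH_k^2/50=k/50 .
\]

\emph{Step 3: the choice of traps.} In case (a), take $H_k$ large and $N\ge\max\{H_k^2,1/\Pr(\xi\ge H_k)\}$ in Statement 6. The noise then has envelope $\xi$.

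In the other two cases, $C_k$ denotes constants that depend on the earlier choices but not on the parameter $N$ of the $k$th trap. In case (b), the $k$th term of (\ref{phi}) is at most
\[
C_k\,\phi(y_N)/\log y_N,\qquad y_N=C_kN^6 .
\]
In case (c), take $H_k=(2^{-k}N)^{1/r}$. Then $q_k=C_kN^{-2/r}$, and the $k$th term is at most
\[
C_k\,\phi(y_N)/y_N^{2/(r-2)},\qquad y_N=C_kN^{1-2/r}.
\]
In both cases $y_N\to\infty$ and $y_{N+1}/y_N\to1$. Since $\phi$ is nondecreasing, the assumption on $\phi$ shows that these bounds have limit inferior zero as $N\to\infty$. We can therefore choose an arbitrarily large $N=N_k$ for which the $k$th term is at most $2^{-k}$. Then $\E_Q\phi(w)<\infty$.

Finally, in case (c), let $\xi$ equal $H_k$ with probability $1/N_k$ for each $k\ge2$, and zero otherwise. This is an envelope for the noise, and $\E\xi^r=\sum_{k\ge2}2^{-k}<\infty$.
\end{proof}

\begin{thebibliography}{99}
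\bibitem[Anthony and Shawe-Taylor(1993)]{anthony}
Anthony, M., \& Shawe-Taylor, J. (1993). A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 47, 207--217.

\bibitem[Barbour and Hall(1984)]{barbour}
Barbour, A. D., \& Hall, P. (1984). On the rate of Poisson convergence. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 95, 473--480.

\bibitem[Breiman et~al.(1984)]{breiman}
Breiman, L., Friedman, J. H., Olshen, R. A., \& Stone, C. J. (1984). \emph{Classification and regression trees}. Wadsworth.

\bibitem[Cai et~al.(2024)]{cai}
Cai, M., Klausch, T., \& van de Wiel, M. A. (2024). A semi-supervised CART model for covariate shift. arXiv:2410.20978.

\bibitem[Clemens-Sewall and O'Reilly(2026)]{clemens}
Clemens-Sewall, M. V., \& O'Reilly, E. (2026). Ensembles of random partition-based models under covariate shift. arXiv:2611.05195.

\bibitem[Cortes et~al.(2010)]{cortes}
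Cortes, C., Mansour, Y., \& Mohri, M. (2010). Learning bounds for importance weighting. \emph{Advances in Neural Information Processing Systems}, 23.

\bibitem[Galbraith and Kpotufe(2023)]{galbraith}
Galbraith, N., \& Kpotufe, S. (2023). Classification tree pruning under covariate shift. arXiv:2305.04335.

\bibitem[Gogolashvili et~al.(2023)]{gogolashvili}
Gogolashvili, D., Zecchin, M., Kanagawa, M., Kountouris, M., \& Filippone, M. (2023). When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020.

\bibitem[Hsu et~al.(2012)]{hsu}
Hsu, D., Kakade, S. M., \& Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17(52).

\bibitem[Klusowski and Tian(2024)]{kt}
Klusowski, J. M., \& Tian, P. M. (2024). Large scale prediction with decision trees. \emph{Journal of the American Statistical Association}, 119, 525--537.

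\bibitem[Leboeuf et~al.(2020)]{leboeuf}
Leboeuf, J.-S., LeBlanc, F., \& Marchand, M. (2020). Decision trees as partitioning machines to characterize their generalization properties. \emph{Advances in Neural Information Processing Systems}, 33.

\bibitem[Liu et~al.(2026)]{liu}
Liu, R.-R., Fan, J., Shi, L., \& Guo, Z.-C. (2026). Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.

\bibitem[Ma et~al.(2023)]{ma}
Ma, C., Pathak, R., \& Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{The Annals of Statistics}, 51, 738--761.

\bibitem[Scornet et~al.(2015)]{scornet}
Scornet, E., Biau, G., \& Vert, J.-P. (2015). Consistency of random forests. \emph{The Annals of Statistics}, 43, 1716--1741.

\bibitem[Shimodaira(2000)]{shimodaira}
Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{Journal of Statistical Planning and Inference}, 90, 227--244.

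\bibitem[Xu et~al.(2025)]{xu}
Xu, S., Yu, Z., \& Huang, J. (2025). Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031.
\end{thebibliography}

\end{document}
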